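# On Learning Functions from Noisy Samples via Occam's Razor at a Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

*learning theory, noise, black-box reductions*

Natarajan showed that a real function can be learned under additive noise by running an Occam approximation with its tolerance matched to the strength of the noise. We show that the match is unnecessary. In the $L_\infty$ metric, an Occam approximation that works at one fixed tolerance, however small, yields a learner of polynomial cost under the same noise, however large. The result extends to unknown and unbounded noise, at a cost governed by a ratio of exponential moments. We prove that this ratio is unavoidable for every log-concave noise law, and for normal noise we determine the logarithm of the optimal cost up to a constant factor. For finite $p$, we show that an $L_p$ Occam approximation that works at all tolerances copes with every noise law.

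## 1. Introduction

Our main result can be described as follows. Samples of a function $f$ are corrupted by additive noise of strength $b$. We have a routine that finds a sparse interpolant of a data set, but only when the data lie within $\tau$ of a sparse function, and $\tau$ is far smaller than $b$. Such a routine seems useless, since the noisy samples are nowhere near a sparse function. We show that polynomially many calls to it recover $f$ to any accuracy. The reason is that resampling can trade noise in the values of the samples for a distortion of their distribution, and the distortion can be undone gradually.

The starting point is Natarajan (1994), who extends the Occam's Razor of Blumer et al. (1989) to noisy real functions. His Theorem 3 treats the $L_2$ metric and bounded noise of mean zero and known variance. His Theorem 4 treats the $L_\infty$ metric and noise in a known interval $[-b,b]$, with known mass $\gamma$ near each end, and needs a "strongly" Occam approximation. Both call the approximation at a tolerance just above the noise strength.

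The statistical side of the problem has since been studied thoroughly. Bartlett et al. (1996) and Alon et al. (1997) relate learnability to the fat-shattering dimension, and Aiyer et al. (2026) and Alon et al. (2026) obtain results at the optimal scale. For linear and location models, Yi and Neykov (2021), Compton and Valiant (2025), and Compton and Schramm (2026) obtain rates that exploit the shape of the noise.

Less is known about the algorithmic side, namely how weak a fitting routine will suffice. Hopkins et al. (2022) reduce noisy learning to noise-free learning by enumerating labelings, which takes exponentially many calls. Daskalakis and Golowich (2024) use polynomially many calls, but in the noisy case their oracle reports the least error attainable on noisy data. Kearns (1998) requires a statistical query learner, and the general transformation of Kearns and Li (1993) tolerates only a vanishing rate of errors. For two-valued functions one can keep just the most reliable observations, as in the decoder of Fossorier and Lin (1995). For real functions, extreme observations identify only the points where $f$ is extreme. We know of no earlier polynomial reduction from learning a general real-valued class under large noise to interpolation at a small tolerance.

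We prove three theorems. Let $n$ be the size of a noise-free sample sufficient for learning, let $\nu$ be the noise, and let $\Gamma(\lambda)$ be the larger of the two ratios $\mathbf E e^{\pm2\lambda\nu}/(\mathbf E e^{\pm\lambda\nu})^2$.

1. An $L_\infty$ Occam approximation at one fixed tolerance gives accuracy $\epsilon$ at a cost polynomial in $n$ and $\Gamma(O(\epsilon^{-1}\ln n))$ (Theorem 1). This yields the conclusion of Natarajan's Theorem 4 without the strong Occam property and without calls at the noise strength (Corollary 1). It also covers bounded noise with no assumption on its ends, and normal noise.
2. For every log-concave noise law, any reduction must pay essentially $\Gamma(\Omega(\epsilon^{-1}\ln n))$, even if all tolerances are available. For normal noise of variance $\sigma^2\ge1$, the optimal cost at tolerance $\tau$ is $\exp\Theta(\sigma^2(\epsilon^{-2}+\tau^{-4})\ln^2 n)$ (Theorem 2).
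3. For every finite $p$, an $L_p$ Occam approximation at all tolerances gives polynomial cost under every noise law, with no moments assumed (Theorem 3).

Several of our tools are borrowed. The resampling step is that of Rubin (1988); see Agapiou et al. (2017). Brennan et al. (2018) and Lou et al. (2024) use rejection to turn one noise law into another. We use an exponential potential as in Freund and Schapire (1997), reweighting as in Clarkson (1995), and medians with sample compression as in Hanneke et al. (2019). The selection rule in Theorem 3 is that of Chambers and Heathcote (1981).

## 2. Preliminaries

The target is a function $f:X\to[-1,1]$ on an arbitrary domain. We make the usual measurability assumptions. Each call of EXAMPLE returns an independent pair $(x,y)$, where $x$ has an unknown distribution $P$, $y=f(x)+\nu$, and $\nu$ is independent of $x$. The hypothesis class $G$ consists of real functions and has a complexity measure $l$.

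We write $L_p(f,g,P)$ for distance in $L_p(P)$. For a collection $S$ of examples, $L_p(g,S)$ is the normalized $L_p$ norm of the residuals $g(x_i)-y_i$. A point $x$ may occur more than once in $S$. The least $l(g)$ with $g\in G$ and $L(g,S)\le\tau$ is $l_{\min}(S,\tau,L)$. The covering number $N(F,\zeta,m,L)$ is the maximum, over sequences of $m$ points, of the size of a smallest $\zeta$-cover of $F$ on those points.

When the noise law is unknown, $f$ can be determined only up to a constant. We therefore use the distance
$$d(f,g)=\min_c L_2(f+c,g,P).$$

The *cost* of an algorithm counts examples, real arithmetic operations, random draws, calls of the approximation algorithm, and evaluations of the functions it returns. The letter $C$ denotes absolute constants, not always the same.

Let $M(\lambda)=\mathbf E e^{\lambda\nu}$. For $\lambda\ge0$ put
$$\Gamma(\lambda)=\max\left\{\frac{M(2\lambda)}{M(\lambda)^2},\ \frac{M(-2\lambda)}{M(-\lambda)^2}\right\},$$
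with the value $\infty$ if a numerator is infinite. Since $\ln M$ is convex, $\Gamma$ is nondecreasing. For normal noise, $\Gamma(\lambda)=e^{\sigma^2\lambda^2}$.

Suppose $\nu\in[-b,b]$ has mass at least $\gamma(a)$ within $a$ of each end. Then $M(2\lambda)\le e^{\lambda b}M(\lambda)$ and $M(\lambda)\ge\gamma(a)e^{\lambda(b-a)}$, and likewise for $-\nu$. Hence
$$\Gamma(\lambda)\le e^{\lambda a}/\gamma(a).\tag{1}$$
Taking $a=2b$ gives $\Gamma(\lambda)\le e^{2\lambda b}$ for all noise in $[-b,b]$.

**Lemma 1:** Let $V>0$ be a function of a random element. Draw $N$ independent copies of the element and select one with probability proportional to $V$. The law of the selected copy is within total variation $\mathbf EV^2/(N(\mathbf EV)^2)$ of the law with density $V/\mathbf EV$.

**Proof:** Normalize so that $\mathbf EV=1$. By Jensen's inequality over the other $N-1$ copies, the selected copy has density at least $NV/(V+N-1)$. The distance is therefore at most $\mathbf E\{V(V-1)_+/(V+N-1)\}\le\mathbf EV^2/N$. □

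## 3. Occam Approximations

Let $Q$ be a deterministic algorithm that, given $S$, returns $g\in G$ with $L(g,S)\le\tau$ if there is one, and otherwise fails. Let $\hat G_{m,t}$ be the set of its outputs on collections of $m$ examples with $l_{\min}(S,\tau,L)\le t$. We call $Q$ *Occam at tolerance $\tau$*, with characteristic $(q,r)$, if
$$\ln N(\hat G_{m,t},\zeta,m,L)\le q(t,1/\zeta)\,r(m)$$
for all $m,t,\zeta$, where $q$ is a polynomial and $r(m)=o(m)$.

An Occam approximation in Natarajan's sense has this property at all tolerances. By his Claim 5, so does a strongly Occam approximation. One small tolerance can be much easier to provide.

**Example 1:** Let $G$ consist of the functions $g(x)=\arg\max_{k\in\{-1,0,1\}}(w_k\cdot x+c_k)$, with the dimension as complexity measure, and let $L=L_\infty$. At tolerance $1/3$, each example permits at most one value of $g$, so linear programming gives an Occam approximation. At tolerance $1/2$, the labels $1$ and $-1/2$ demand $g=1$ and $g\neq1$ respectively. This is the consistency problem for an intersection of two halfspaces, which is NP-hard (Blum and Rivest, 1992).

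## 4. Noise-Free Learning

The following notation is in force through Section 5.1. Let $0<\epsilon\le\tau\le1$, and let $Q$ be Occam at tolerance $\tau$ in $L_\infty$. Put $\rho=\epsilon/100$. We assume that some $f^*\in G$ has $l(f^*)\le t$ and $|f-f^*|\le\rho$. Fix $0<\kappa\le\rho^2$ and an integer $n$ with
$$n\ge\kappa^{-2},\qquad q(t,2/\rho)\,r(2n)\le\kappa n/10.\tag{2}$$
In particular $n\ge10^8$. If $r(m)=O(m^\alpha)$ with $\alpha<1$, then $n$ can be polynomial in $t$ and $1/\kappa$. Except in Corollary 1, the choice $\kappa=\rho^2$ will do.

We use $Q$ only through a subroutine FIT. Its input is $n$ pairs $(x,I)$, where $I=[a,a']$ has length at most $2\tau$. It replaces each pair by the examples $(x,a+\tau)$ and $(x,a'-\tau)$ and calls $Q$. A value is within $\tau$ of both labels exactly when it lies in $I$. We say that $g$ *misses* $(x,I)$ if $g(x)$ is more than $\rho$ away from $I$.

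The next lemma is the standard double-sample argument; compare Anthony and Bartlett (2000).

**Lemma 2:** Let $D$ be a distribution on such pairs, with $f^*(x)\in I$ always. Given $n$ independent pairs from $D$, with probability at least $9/10$ FIT returns a function that misses a set of $D$-measure at most $\kappa$.

**Proof:** Since $f^*$ fits the input, the output lies in $\hat G_{2n,t}$ and passes through all $n$ intervals. Suppose some member of $\hat G_{2n,t}$ does so and misses measure more than $\kappa$. By Chebyshev's inequality, with probability at least $1/2$ it misses at least $\kappa n/2$ of $n$ further pairs.

Take a $\rho/2$-cover on the $2n$ points. Some element of the cover is then within $\rho/2$ of the first $n$ intervals, and farther than $\rho/2$ from at least $\kappa n/2$ of the others. Under random swaps between the two halves, a given element has this property with probability at most $2^{-\kappa n/2}$. The failure probability is thus at most $2e^{\kappa n/10}2^{-\kappa n/2}\le1/10$. □

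## 5. Learning in the Presence of Noise

Our learner works in two stages. The first resamples the noisy examples to produce short intervals that almost always contain $f^*$, and uses them to find a coarse approximation $h$. The second draws one-sided bounds on $f^*$ from further examples and cuts them down to short intervals by means of $h$.

Both stages guess a few numbers that describe the noise. The guesses are right often enough that we can repeat the whole trial and select among the results.

### 5.1 The $L_\infty$ metric at a fixed tolerance

**Theorem 1:** In the setting of Section 4, let
$$\Lambda=10^6(\epsilon^{-1}+\tau^{-2})\ln n,$$
and suppose $\Gamma(\Lambda)\le B\le e^n$. There is an algorithm that takes $\epsilon,\tau,\delta,n,B$, knows nothing else about the noise, and calls $Q$ only at tolerance $\tau$. With probability at least $1-\delta$ it outputs a member $g$ of $G$, truncated to $[-1,1]$, such that $d(f,g)\le\epsilon$. Its cost is at most
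$$\min\left\{(nB)^{C/\tau^2},\ (e^\Lambda B)^C\right\}\ln^2(2/\delta).$$

**Proof:** Put
$$\Lambda_1=\min\{\Lambda,\ 10^6\tau^{-2}\ln(nB)\},\qquad K=Be^{\Lambda_1}.$$
Then $K\ge n$, and it suffices to obtain cost $K^C\ln^2(2/\delta)$. We use Algorithm $A$. The procedures COARSE and FINE are given below, and each costs at most $K^C$. A trial is abandoned if $Q$ fails or an empty interval occurs.

> **Algorithm $A$**
> **begin**
> &emsp;**repeat** $\lceil K^C\ln(2/\delta)\rceil$ **times**
> &emsp;&emsp;$h=\text{COARSE}$;
> &emsp;&emsp;add $\text{FINE}(h)$ to the list of candidates;
> &emsp;for each candidate $g$, estimate $\Psi(g)=\mathbf Ee^{y-g(x)}\cdot\mathbf Ee^{g(x)-y}$;
> &emsp;output the candidate with the least estimate;
> **end**

Claims 1 and 3 below show that a trial yields, with probability at least $K^{-C}$, a candidate satisfying
$$P\{|f-g|>10\rho\}\le2\kappa.\tag{3}$$
So with probability at least $1-\delta/2$ the list contains such a candidate, and it has $d(f,g)^2\le108\rho^2$.

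For any candidate, let $u,u'$ be independent copies of $f(x)-g(x)$. Then $\Psi(g)=M(1)M(-1)\,\mathbf E\cosh(u-u')$. Since $z^2/2\le\cosh z-1\le2z^2$ for $|z|\le4$,
$$1+d(f,g)^2\le\frac{\Psi(g)}{M(1)M(-1)}\le1+4d(f,g)^2.$$

Each of $e^{\pm(y-g(x))}$ has second moment at most $e^8B$ times its squared mean. Medians of means on $K^C\ln(2/\delta)$ fresh examples therefore estimate all these means within factors $1\pm\rho^2$, with probability at least $1-\delta/2$. The output then satisfies
$$1+d(f,g)^2\le(1+432\rho^2)\left(\frac{1+\rho^2}{1-\rho^2}\right)^2\le1+\epsilon^2.\qquad□$$

We now describe the first stage. Let $J=\lceil160/\tau\rceil$ and $s=2/J$. Then
$$\rho\le s\le\tau/80,\qquad \Lambda_1\ge4J^2\ln n.$$
Let $\lambda_0=0$, and for $1\le j\le J$ let $\lambda_j=-\lambda_{-j}=\tfrac12\Lambda_1(1+j/J)$. Define affine functions $A_j$, for $|j|\le J$, by $A_0=0$ and
$$A_{j+1}(u)-A_j(u)=(\lambda_{j+1}-\lambda_j)\left(u-(j+\tfrac12)s\right).\tag{4}$$
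Thus $A_j$ has slope $\lambda_j$, and it is the largest of these functions when $u$ is near $js$. Summing (4) shows that $A_{-j}(-u)=A_j(u)$, that $A_j(u)\le\Lambda_1|u|$, and that $|A_j(u)|\le4\Lambda_1$ for $|u|\le2$.

> **Procedure COARSE**
> **begin**
> &emsp;for each $j$, let $\hat M_j$ be $e^{U_j}$ times the mean of $e^{\lambda_jy}$ over $K^C$ examples, with $U_j$ uniform on $[-\Lambda_1-2,\Lambda_1+2]$;
> &emsp;$h=0$; choose $T$ uniformly from $\{0,\dots,\lceil5\Lambda_1\rceil\}$;
> &emsp;**repeat** $T$ **times**
> &emsp;&emsp;obtain $n$ pairs $(x,j)$, each selected as in Lemma 1 from $K^C$ fresh triples $(x,y,j)$, with $j$ uniform and $V=e^{A_j(y-h(x))}/\hat M_j$;
> &emsp;&emsp;$g=\text{FIT}$ on the pairs $\big(x,\ h(x)+js+[-2s,2s]\big)$;
> &emsp;&emsp;$h=h+\operatorname{sign}(g-h)/\Lambda_1$, truncated to $[-1,1]$;
> &emsp;return $h$;
> **end**

**Claim 1:** With probability at least $K^{-C}$, COARSE returns $h$ such that $u=f-h$ satisfies
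$$\mathbf E\left\{e^{\Lambda_1|u|/4}\,\mathbf 1[\,|u|>\tau/2\,]\right\}\le e^{-\Lambda_1\tau/16}.\tag{5}$$

**Proof:** The mean of $e^{\lambda_jy}$ is within a factor $e^{\Lambda_1}$ of $M(\lambda_j)$, and its second moment is at most $Be^{4\Lambda_1}$ times its squared mean. With probability at least $1/2$, all the observed means are within a factor $2$ of the true ones. Hence
$$|\ln\hat M_j-\ln M(\lambda_j)|\le1/2\quad\text{for all }j\tag{6}$$
with probability at least $\frac12(2\Lambda_1+4)^{-(2J+1)}$. This is at least $K^{-C}$, because $J\le\sqrt{\Lambda_1}$. Assume (6).

Put
$$\Phi(u)=\sum_je^{A_j(u)},\qquad Z(h)=\mathbf E\,\Phi(f(x)-h(x)).$$
The function $\Phi$ is even, convex and at least $1$. We show that if $Z(h)>100\,\Phi(4s)$ at the start of a round, then with probability at least $1/2$ the round multiplies $Z$ by at most $2/3$.

Let $D$ be the distribution on pairs $(x,j)$ given by $e^{A_j(u(x))}dP(x)/Z(h)$. Since the noise is independent of $x$,
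$$\mathbf E\{V\mid x,j\}=e^{A_j(u(x))}M(\lambda_j)/\hat M_j .$$
By (6), weighting by $V$ gives $(x,j)$ a law $\hat D$ whose density with respect to $D$ lies in $[1/e,e]$. Also $\mathbf EV^2/(\mathbf EV)^2\le Be^{16\Lambda_1+2}$. By Lemma 1, the $n$ selected pairs are jointly within total variation $1/10$ of independent draws from $\hat D$.

Call $(x,j)$ *accurate* if $|js-u(x)|\le s$. The interval built from an accurate pair contains $f^*(x)$. If $js>u+s$, then $j>-J$, and (4) gives
$$A_j(u)-A_{j-1}(u)\le-\frac{\Lambda_1}{2J}\cdot\frac s2\le-2\ln n.$$
If $js<u-s$, the same bound holds with $j+1$ in place of $j-1$. So the inaccurate pairs have $D$-measure at most $2/n^2$, and $\hat D$-measure at most $2e/n^2$.

Apply Lemma 2 to $\hat D$ conditioned on accuracy. With probability at least $8/10-2e/n\ge1/2$, the pairs that are inaccurate or missed by $g$ have $D$-measure at most $2/n^2+e\kappa\le1/100$. Accurate pairs with $|j|\le3$ have $|u|\le4s$, so their $D$-measure is at most $\Phi(4s)/Z(h)\le1/100$.

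Every remaining pair has $|j|\ge4$ and $|g(x)-h(x)-js|\le3s$. For these pairs $c(x)=\operatorname{sign}(g(x)-h(x))$ is the sign of $j$, so $c(x)\lambda_j\ge\Lambda_1/2$. Therefore
$$\frac{Z(h+c/\Lambda_1)}{Z(h)}=\mathbf E_D\,e^{-c(x)\lambda_j/\Lambda_1}\le0.98\,e^{-1/2}+0.02\,e\le\frac23.$$
Truncation does not increase $|u|$, so it does not increase $Z$.

Initially $Z\le(2J+1)e^{\Lambda_1}\le e^{2\Lambda_1}$, and always $Z\ge1$. If the loop ran for $\lceil5\Lambda_1\rceil$ rounds, it would thus reach $Z\le100\,\Phi(4s)$ with probability at least $2^{-\lceil5\Lambda_1\rceil}$. The independent choice $T$ equals the first such time with probability $1/(\lceil5\Lambda_1\rceil+1)$. Both probabilities are at least $K^{-C}$.

Finally, $\Phi(u)\ge e^{\lambda_1(|u|-s/2)}\ge e^{\Lambda_1|u|/2-\Lambda_1s/2}$. When $Z\le100\,\Phi(4s)$, this gives
$$\mathbf Ee^{\Lambda_1|u|/2}\le100(2J+1)e^{9\Lambda_1s/2}\le e^{5\Lambda_1s}\le e^{\Lambda_1\tau/16}.$$
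On $|u|>\tau/2$ we have $e^{\Lambda_1|u|/4}\le e^{-\Lambda_1\tau/8}e^{\Lambda_1|u|/2}$, and (5) follows. □

The second stage needs a substitute for the ends of the interval $[-b,b]$.

**Claim 2:** If $\lambda>0$ and $\Gamma(\lambda)\le B$, there is a number $b_+$ such that $\gamma_+=\mathbf{Pr}\{\nu\ge b_+\}$ is at least $1/(64B^3)$, and
$$\mathbf{Pr}\{\nu\ge b_++z\}\le\gamma_+e^{-\lambda z}\quad\text{for all real }z.\tag{7}$$
The same holds for $-\nu$, with numbers $b_-$ and $\gamma_-$.

**Proof:** The function $e^{\lambda v}\mathbf{Pr}\{\nu\ge v\}$ is upper semicontinuous and vanishes at $\pm\infty$. Let it attain its maximum $w$ at $b_+$. This gives (7).

By the Paley–Zygmund inequality, $\mathbf{Pr}\{e^{\lambda\nu}\ge M(\lambda)/2\}\ge1/(4B)$, so $w\ge M(\lambda)/(8B)$. By Markov's inequality, $w^2/\gamma_+=e^{2\lambda b_+}\gamma_+\le BM(\lambda)^2$. Together these give the bound on $\gamma_+$. □

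> **Procedure FINE($h$)**
> **begin**
> &emsp;**for** each sign $\xi\in\{+,-\}$
> &emsp;&emsp;choose $m_\xi$ uniformly among the powers of $2$ up to $256n^6B^3$, and draw $m_\xi$ examples;
> &emsp;&emsp;$\beta_\xi=\max_i\xi y_i+U_\xi$, with $U_\xi$ uniform on $[-2,2]$;
> &emsp;&emsp;give each of these examples the half-line $H_i=\{z:\xi z\ge\xi y_i-\beta_\xi\}$;
> &emsp;let $W(x)=[h(x)-\tau,h(x)+\tau]$, and call example $i$ *active* if $W(x_i)\not\subseteq H_i$;
> &emsp;give each active example the interval $I_i=H_i\cap W(x_i)$ and weight $1$;
> &emsp;let $m=m_++m_-$, and let $R$ be the least odd integer above $3\ln m$;
> &emsp;**for** $k=1,\dots,R$
> &emsp;&emsp;$g_k=\text{FIT}$ on $n$ active pairs $(x_i,I_i)$ drawn independently by weight;
> &emsp;&emsp;double the weight of each active pair that $g_k$ misses;
> &emsp;let $h'(x)$ be the point of $W(x)$ nearest the median of the $g_k(x)$;
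> &emsp;return FIT on $\big(x,\ h'(x)+[-5\rho,5\rho]\big)$ for $n$ fresh points $x$, truncated to $[-1,1]$;
> **end**

If no example is active, we skip the loop over $k$ and take $h'=h$.

**Claim 3:** If $h$ satisfies (5), then with probability at least $K^{-C}$ the output of FINE satisfies (3).

**Proof:** Apply Claim 2 with $\lambda=7\ln n/\rho$, noting that $12\lambda\le\Lambda$. With probability at least $K^{-C}$ we have $2n^6\le m_\xi\gamma_\xi<4n^6$ for both signs. Fix such $m_+$ and $m_-$. Since $B\le e^n$, we have $\ln m\le4n$ and $R\le13n$. We write out the argument for $\xi=+$; the other sign is symmetric.

Let $u_i=f(x_i)-h(x_i)$, and consider three events.

(i) At least $n^6$ examples have $\nu_i\ge b_+$. We call these the *edge* examples.

(ii) No example has $\nu_i>b_++\rho$.

(iii) No example has both $|u_i|>\tau/2$ and $\nu_i\ge b_+-3|u_i|$.

Each of (i) and (ii) fails with probability at most $4/n$, by Chebyshev's inequality and (7) respectively. For (iii) there are two cases. If $\Lambda_1=\Lambda$, then $3\lambda\le\Lambda_1/4$, and by (7) and (5) the failure probability is at most
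$$m_+\gamma_+\,\mathbf E\{e^{3\lambda|u|}\mathbf 1[\,|u|>\tau/2\,]\}\le4n^6e^{-\Lambda_1\tau/16}\le4/n.$$
Otherwise $e^{\Lambda_1\tau/16}\ge(nB)^7$, and by (5) it is at most $m_+P\{|u|>\tau/2\}\le256/n$. So all three events hold for both signs with probability at least $1/2$.

Under (i) and (ii), $\max_iy_i\in[b_+-1,b_++1+\rho]$. With probability $\rho/4$ we then have
$$b_++2\rho\le\beta_+\le b_++3\rho.$$
Assume all of this for both signs.

We check that $f^*(x_i)\in I_i$ for each active example. By (ii), $f^*(x_i)\ge y_i-\nu_i-\rho\ge y_i-\beta_+$, so $f^*(x_i)\in H_i$. Being active means $h(x_i)-\tau<y_i-\beta_+$, whence $\nu_i>b_+-\tau-|u_i|$. By (iii) this forces $|u_i|\le\tau/2$, so $f^*(x_i)\in W(x_i)$.

Lemma 2 therefore applies in every round. With probability at least $(9/10)^R$, the final total weight is at most $m(1+\kappa)^R<2^{R/2}$. Each active pair is then missed in fewer than half the rounds, so the median is within $\rho$ of $I_i$. The same holds for $h'(x_i)$, since $I_i\subseteq W(x_i)$. For an inactive example, $h'(x_i)\in W(x_i)\subseteq H_i$. In particular, for every edge example,
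$$h'(x_i)\ge y_i-\beta_+-\rho\ge f(x_i)-4\rho.\tag{8}$$
Thus (i) and (8) hold for both signs with probability at least $\frac12(\rho/4)^2(9/10)^{13n}\ge e^{-2n}$.

To pass from the sample to $P$, drop the assumptions just made. Condition only on $h$, $m_\pm$, $U_\pm$ and noise values that satisfy (i). The $x_i$ remain independent with law $P$.

Unless it equals $h$, the function $h'$ is determined by a list of $Rn+2\le14n^2$ examples: those given to FIT, and the two that define $\beta_\pm$. There are at most $e^{56n^3}$ lists of indices. For a fixed list, at least $n^6/2$ edge examples of each sign lie outside it, and they are independent of the function it determines. If that function is below $f-4\rho$ on a set of measure more than $n^{-2}$, it satisfies (8) with probability at most $e^{-n^4/2}$.

Summing over the lists, the function $h$, and both signs gives at most $e^{-n^3}$. Hence, with probability at least $\frac14(\rho/4)^2(9/10)^R\ge K^{-C}$,
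$$P\{|f-h'|>4\rho\}\le2/n^2.$$

Now apply Lemma 2 to $P$ conditioned on $|f-h'|\le4\rho$. With probability at least $9/10-2/n$, the last call of FIT returns a function within $10\rho$ of $f$ outside a set of measure $\kappa+2/n^2\le2\kappa$. Truncation preserves this. □

In the setting of Natarajan's Theorem 4, the unknown constant disappears and $t$ need not be known.

**Corollary 1:** Fix $\tau$, and let $Q$ be Occam at tolerance $\tau$ in $L_\infty$, with $r(m)=O(m^\alpha)$ for some $\alpha<1$. Suppose $\nu\in[-b,b]$ has mass at least $\gamma$ within $\epsilon/4$ of each end, where $b$ and $\gamma$ are known. Then one can find $g$ with $L_2(f,g,P)\le\epsilon$, with probability at least $1-\delta$ and without knowing $t$. The expected cost is polynomial in $t$, $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$.

**Proof:** Take $\kappa=\rho^2\gamma$. By (1) we may take $B=e^{\Lambda\epsilon/4}/\gamma\le n^{C/\tau^2}$, which is at most $e^n$ once $n$ exceeds a constant depending on $\tau$.

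Replace the selection step by Natarajan's band test. That is, estimate $\mu(g)=\mathbf{Pr}\{|y-g(x)|>b+10\rho\}$ within $\kappa$, and accept $g$ if the estimate is at most $3\kappa$. A candidate satisfying (3) is accepted. Conversely, an accepted candidate has
$$\gamma\,P\{|f-g|>10\rho+\epsilon/4\}\le\mu(g)\le4\kappa,$$
so $L_2^2(f,g,P)\le(10\rho+\epsilon/4)^2+16\rho^2\le\epsilon^2$.

Try the complexity bounds $t'=1,2,\dots$ in turn, allowing the estimates at stage $t'$ a failure probability of $\delta/(4t'^2)$. With polynomially many trials, each stage $t'\ge t$ accepts a candidate with probability at least $1/2$. The expected cost is therefore polynomial. □

Natarajan's proof likewise depends on $1/\gamma$ and on the complexity of a uniform approximation to $f$. He takes that approximation within $\epsilon/4$, where we take $\epsilon/100$.

If nothing is known about the ends of $[-b,b]$, Theorem 1 with $B=e^{2b\Lambda}$ still applies for large $n$. It gives cost $n^{C(1+b)(\epsilon^{-1}+\tau^{-2})}$, uniformly over all noise laws on that interval.

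### 5.2 Lower bounds

A *reduction* is a randomized algorithm that has access to $f$ and $G$ only through EXAMPLE and an $L_\infty$ Occam approximation $Q$. It may know $t$, $P$ and the noise law, and it receives the outputs of $Q$ in full. Let
$$q_0(t,z)=(t+1)(z+1),\qquad r_0(m)=\ln(m+2).$$
The reduction is *valid* if it achieves $d(f,g)\le\epsilon$ with probability at least $1/2$, for every domain and every $P$, whenever $Q$ has characteristic $(q_0,r_0)$, $f\in G$ and $l(f)\le t$.

**Theorem 2:** Let $t\ge3$, and suppose a valid reduction uses at most $N$ examples and $N$ calls of $Q$.

(a) If $\nu$ has a log-concave density and $\epsilon\le1/2$, then even with all tolerances allowed,
$$N\ge\tfrac18\min\left\{t^{-1/8}\,\Gamma\!\left(\frac{\ln t}{32\epsilon}\right),\ e^{\sqrt t/2}\right\}.$$

(b) If $\nu$ is normal with variance $\sigma^2\ge1$, $\epsilon\le1/4$, and only tolerances up to $\tau\le1/8$ are allowed, then
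$$N\ge\tfrac18\min\left\{\exp\frac{\sigma^2\ln^2t}{8192\,\tau^4},\ e^{\sqrt t/2}\right\}.$$

**Proof:** Let $P$ be uniform on a large finite set $X$. Draw the values of $f$ independently from a law $\pi$ on $[-1,1]$ whose standard deviation exceeds $\epsilon$, and fix $a\in[-1,1]$. Let $G$ contain all functions from $X$ to $[-1,1]$. Let $l(g)$ count the points where $g\ne a$, except that $l(f)$ is lowered to $t$ if it is larger.

For a given call, let $I_x$ be the interval of values in $[-1,1]$ permitted at $x$, and let $E=\{x:a\notin I_x\}$. Let $Q_0$ return the function whose value at $x$ is the point of $I_x$ nearest $a$, failing if some $I_x$ is empty. Let $Q$ agree with $Q_0$, except that it returns $f$ when $f$ fits the input and $|E|>t$.

On inputs with $l_{\min}\le t'$, the output of $Q$ is either $f$ or a function that differs from $a$ at no more than $t'$ points. On $m$ points these functions have a $\zeta$-cover of size $1+(m\lceil1/\zeta\rceil+1)^{t'}$. So $Q$ has characteristic $(q_0,r_0)$.

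Let $\theta\sim\pi$ and $y=\theta+\nu$. Suppose a set $Y$ has the following property:

(∗) Every interval that can occur as $I_x$ with $x\in E$ contains $\theta$ with probability at most $1-1/(2\sqrt t)$, both unconditionally and given any $y\in Y$.

Draw the $N$ examples in advance and run the reduction with $Q_0$, which does not depend on $f$. As $|X|\to\infty$, the sampled points are distinct with probability tending to $1$. Given the examples and the coins, the run is fixed and the values of $f$ are independent. If all labels lie in $Y$, then by (∗) $f$ fits a given call with $|E|>t$ with probability at most $e^{-\sqrt t/2}$. Unless this happens for some call, the run with $Q$ is the same.

The output of the run with $Q_0$ is independent of the values of $f$ at unsampled points, so its correlation with them tends to $0$ in probability. Its chance of achieving $d(f,g)\le\epsilon$ therefore tends to $0$. Validity thus requires
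$$N\left(\mathbf{Pr}\{y\notin Y\}+e^{-\sqrt t/2}\right)\ge1/2.\tag{9}$$

(a) Let $\mu=\ln t/(32\epsilon)$. By symmetry, assume that the first ratio defining $\Gamma(\mu)$ is the larger. Let $\pi$ be uniform on $\{\pm2\epsilon\}$ and let $a=-2\epsilon$. With $\phi$ the noise density, the set
$$Y=\{y:\phi(y-2\epsilon)\le\sqrt t\,\phi(y+2\epsilon)\}$$
satisfies (∗), because $\theta=a$ has probability at least $1/(1+\sqrt t)$ given $y\in Y$.

If $Y$ is the whole line, (9) finishes the proof. Otherwise let $z=\inf\{v:\phi(v)>\sqrt t\,\phi(v+4\epsilon)\}$, which is finite, and let $z'=z+4\epsilon$. Then $y\notin Y$ implies $\nu\ge z$.

By log-concavity, $\phi(v)e^{4\mu v}$ is nonincreasing for $v>z'$. Comparison with an exponential law gives
$$\mathbf E\{e^{2\mu\nu}\mathbf 1[\nu>z']\}\le2e^{2\mu z'}\mathbf{Pr}\{\nu>z'\}\le2e^{\mu z'}M(\mu).$$
Hence $M(2\mu)\le3e^{\mu z'}M(\mu)$. Since $M(\mu)\ge e^{\mu z}\mathbf{Pr}\{\nu\ge z\}$, we obtain
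$$\mathbf{Pr}\{y\notin Y\}\le\mathbf{Pr}\{\nu\ge z\}\le3t^{1/8}/\Gamma(\mu).$$
Now apply (9).

(b) We may take the noise to have mean zero. Let $a=0$ and $\eta=8\tau^2/\ln t\le1/8$. Let $\pi$ have density proportional to $\exp(-(|\theta|-\frac12)_+^2/(2\eta))$ on $[-1,1]$. This density is at most $1$, so the variance is at least $1/12>\epsilon^2$. Let $Y=\{|y|\le\sigma^2/(4\eta)\}$.

Both unconditionally and given $y\in Y$, the negative logarithm of the density of $\theta$ is convex, has a minimum in $[-3/4,3/4]$, and has a $(2/\eta)$-Lipschitz derivative. Within $2\tau$ of that minimum, the density is therefore at least $e^{-4\tau^2/\eta}=t^{-1/2}$ times its maximum. An interval of length at most $2\tau$ omits at least half of this neighborhood. So its complement has at least $t^{-1/2}$ times its mass, and (∗) holds.

Finally, $y\notin Y$ implies $|\nu|\ge\sigma^2/(8\eta)$, which has probability at most $2e^{-\sigma^2/(128\eta^2)}$. Apply (9). □

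For the characteristic $(q_0,r_0)$ and $t\ge1/\epsilon$, we can take $\ln n=\Theta(\ln t)$ in (2). Theorems 1 and 2 then have two consequences.

- For a log-concave noise law and fixed $\epsilon\le\tau\le1/2$, a reduction of cost polynomial in $t$ exists **if and only if** $\ln\Gamma(\lambda)=O(\lambda)$ as $\lambda\to\infty$.
- For normal noise with $\sigma\ge1$ and $\epsilon\le\tau\le1/8$, and all sufficiently large $t$, the optimal cost is
$$\exp\Theta\!\left(\sigma^2(\epsilon^{-2}+\tau^{-4})\ln^2t\right),$$
with absolute constants in the $\Theta$.

### 5.3 The $L_p$ metrics and arbitrary noise

By Theorem 2, $L_\infty$ approximations cannot cope efficiently even with Laplace noise. The other metrics have no such limit when all tolerances are available.

We use the following bound of Pollard (1984, pp. 25–27). For a class $F$ of functions bounded in magnitude by $H$, and $m\ge8H^2/\zeta^2$, the probability that some observed mean over $m$ samples deviates from its expectation by more than $\zeta$ is at most $8N(F,\zeta/8,m,L_1)e^{-m\zeta^2/(128H^2)}$.

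**Theorem 3:** Fix an integer $p\ge1$. Let $G$ take values in $[-1,1]$, and let $Q$ be Occam in $L_p$ at all tolerances, with $r(m)=O(m^\alpha)$ for some $\alpha<1$. Suppose some $f^*\in G$ has $l(f^*)\le t$ and $L_2(f,f^*,P)\le\epsilon/100$, where $\epsilon\le1$. Let the noise law be arbitrary, and let $b\ge1$ be such that some interval of length $b$ contains $\nu$ with probability at least $9/10$. Given $t$ and $b$, one can find $g\in G$ with $d(f,g)\le\epsilon$, with probability at least $1-\delta$, at a cost polynomial in $t$, $b$, $1/\epsilon$ and $\ln(1/\delta)$.

**Proof:** Let $\rho=\epsilon/100$, $\omega=\min\{1/b,\rho\}$ and $\varphi=\mathbf Ee^{i\omega\nu}$. Then $|\varphi|\ge0.9\cos\frac12-0.1\ge2/3$.

Guess $\hat\varphi$ uniformly in the annulus $\frac12\le|\hat\varphi|\le2$. With inverse polynomial probability $|\hat\varphi-\varphi|\le\rho\omega$; assume this. Put
$$z=\omega^{-1}\operatorname{Im}(e^{i\omega y}/\hat\varphi).$$
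Then $|z|\le Z=2/\omega$. The function $\tilde f(x)=\mathbf E\{z\mid x\}$ is within $2\rho$ of $\omega^{-1}\sin(\omega f(x))$, and so within $3\rho$ of $f(x)$.

Next replace $z$ by a random label $y'$. Let $|v|\le1$.

For $p=1$, put $\Delta=1$. With probability $1/(Z+1)$ let $y'$ be uniform on $[-1,1]$, and otherwise let $y'=\pm1$ with mean $z/Z$. Then $\mathbf E\{|v-y'|\mid z\}$ is a constant plus $(v^2-2vz)/(2Z+2)$.

For $p\ge2$, let $y'=\pm\Delta$ with mean $(p-1)z$. The binomial theorem gives
$$\mathbf E\{|v-y'|^p\mid z\}=\Delta^p+\binom p2\Delta^{p-2}\left(v^2-2vz+O_p(Z/\Delta^2)\right).$$
Taking $\Delta$ to be a large multiple of $Z/\rho$ makes the error term at most $\rho^2$.

In both cases, for all $g\in G$,
$$\mathbf E|g(x)-y'|^p=a_0+a_1\left(L_2^2(g,\tilde f,P)+e_g\right),\qquad|e_g|\le\rho^2.$$
Here $a_0$ and $a_1>0$ do not depend on $g$, and $\Delta$ and $1/a_1$ are polynomially bounded.

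Guess the tolerance by choosing its $p$-th power uniformly in $[0,(\Delta+2)^p]$. With inverse polynomial probability, this power exceeds $\mathbf E|f^*(x)-y'|^p$ by between $a_1\rho^2$ and $2a_1\rho^2$. Fix such a tolerance and call $Q$ on $m$ relabeled examples.

The loss $|g(x)-y'|^p$ has a polynomial bound and a polynomial Lipschitz constant in $g(x)$, and an $L_p$ cover is an $L_1$ cover. By Pollard's bound, for a polynomial $m$, with probability at least $1/2$ all observed mean losses on $\hat G_{m,t}\cup\{f^*\}$ are within $a_1\rho^2$ of their expectations. Then $f^*$ fits the input, so the output $g$ lies in $\hat G_{m,t}$, and
$$L_2^2(g,\tilde f,P)\le L_2^2(f^*,\tilde f,P)+5\rho^2\le21\rho^2.$$
Hence $d(f,g)\le8\rho$. Polynomially many trials produce such a candidate with probability at least $1-\delta/2$.

To select, note that $|\mathbf Ee^{i\omega(y-g(x))}|^2=|\varphi|^2\,\mathbf E\cos(\omega(u-u'))$, where $u,u'$ are independent copies of $f(x)-g(x)$. Moreover,
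$$\tfrac23\omega^2d(f,g)^2\le1-\mathbf E\cos(\omega(u-u'))\le\omega^2d(f,g)^2.$$
Estimate the squared modulus within $\omega^2\rho^2$ for every candidate, with total failure probability $\delta/2$, and choose the largest. The chosen $g$ has $d(f,g)^2\le\frac32(64+\frac92)\rho^2\le\epsilon^2$. □

For the bounded noise of mean zero in Natarajan's Theorem 3, averaging $y-g(x)$ recovers the missing constant.

## 6. Conclusion

An Occam approximation need not absorb the noise in order to remove it. In the $L_\infty$ metric any fixed tolerance suffices, and for log-concave noise the function $\Gamma$ decides whether the cost is polynomial. In the other $L_p$ metrics, with all tolerances available, no noise law is excluded.

These results concern the power of the approximation algorithm, not economy of samples. Our polynomials have large degree, which grows as $\tau^{-2}$. The lower bounds apply to general reductions, and particular classes may be easier.

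## 7. References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. (2017). Importance sampling: intrinsic dimension and computational cost. Statistical Science, 32.

Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. (2026). Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. JACM, 44.

Alon, N., Hanneke, S., Moran, S., and Waknine, T. (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.

Anthony, M., and Bartlett, P. (2000). Function learning from interpolation. Combinatorics, Probability and Computing, 9.

Bartlett, P., Long, P., and Williamson, R. (1996). Fat-shattering and the learnability of real-valued functions. JCSS, 52.

Blum, A., and Rivest, R. (1992). Training a 3-node neural network is NP-complete. Neural Networks, 5.

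Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. JACM, 36.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. Proc. COLT.

Chambers, R., and Heathcote, C. (1981). On the estimation of slope and the identification of outliers in linear regression. Biometrika, 68.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 42.

Compton, S., and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S., and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Daskalakis, C., and Golowich, N. (2024). Is efficient PAC learning possible with an oracle that responds 'yes' or 'no'? arXiv:2406.11667.

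Fossorier, M., and Lin, S. (1995). Soft-decision decoding of linear block codes based on ordered statistics. IEEE Trans. Information Theory, 41.

Freund, Y., and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 55.

Hanneke, S., Kontorovich, A., and Sadigurschi, M. (2019). Sample compression for real-valued learners. Proc. ALT.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. Proc. COLT.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. JACM, 45.

Kearns, M., and Li, M. (1993). Learning in the presence of malicious errors. SIAM J. on Computing, 22.

Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

Natarajan, B. K. (1994). On learning functions from noise-free and noisy samples via Occam's Razor. Hewlett-Packard Tech. Rep. HPL-94-112.

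Pollard, D. (1984). Convergence of Stochastic Processes. Springer, New York.

Rubin, D. (1988). Using the SIR algorithm to simulate posterior distributions. Bayesian Statistics 3.

Yi, Y., and Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.
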